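# Typical Sequentially Generated RVB States of Large Bond Dimension Are $\mathbb Z_2$ Spin Liquids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Isometric tensor network states with independent random tensors have exponentially decaying correlations. We ask which phase of matter is typical once translation and spin-rotation symmetry are imposed. We draw one $SU(2)$-equivariant isometry from the Haar measure and repeat it over the square lattice, with one spin-$\frac12$ per site and the resonating valence bond (RVB) bond space $(0\oplus\frac12)\otimes\mathbb C^\chi$. For sufficiently large $\chi$, we prove that with probability at least $1-\chi^{-1/10}$ the result is a $\mathbb Z_2$ spin liquid in the following sense. Its correlations decay exponentially, uniformly in the system size, and its thermodynamic limit breaks neither symmetry. With ancillas, five layers of gates of logarithmic range bring it close to the toric code state, and preparing it with nearest-neighbor gates takes depth linear in the side length. The limit is a gapped ground state of a symmetric Hamiltonian with exponentially decaying interactions. Without spin symmetry, the same method shows that a typical translation-invariant isometric state, of any physical dimension $d\ge2$ and large bond dimension, can instead be brought close to a product state.

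## I. INTRODUCTION

A variational family of many-body states usually contains many phases, and examples do not reveal which of them fills most of the family. Random ensembles make this question precise. Haag, Baccari, and Styliaris [1] studied it for isometric tensor network states (isoTNS) [2], which are the outputs of sequential quantum circuits [3]. For independent Haar-random gates they found exponentially decaying correlations. They left the translation-invariant ensemble aside, and they asked whether short-range correlations allow typical sequentially generated states to be prepared by shallower circuits.

A short correlation length does not determine the phase, since isoTNS can be topologically ordered [4]. The issue is sharpest for quantum magnets. With translation symmetry, spin-rotation symmetry, and one spin-$\frac12$ per site, the Lieb-Schultz-Mattis theorem excludes a unique gapped ground state on large tori [5]. It leaves room for magnetic order, valence bond crystals, critical states, and Anderson's RVB liquid [6], and it says nothing about which is typical.

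We settle this for the translation-invariant Haar ensemble of isometric RVB tensors at large bond dimension. The typical state is a spin liquid in the phase of the toric code [7]. The ensemble involves no tuning, and no gauge symmetry is imposed beyond the one that spin rotations imply. When the spin symmetry is dropped, the typical state is trivial.

The closest rigorous results on random tensor networks need a large physical dimension. Lancien and Pérez-García [8] treated translation-invariant Gaussian tensors with $d\ge D^{26+\epsilon}$, or with $d$ and the bond dimension $D$ growing with the system. The results on strongly injective states in Refs. [9, 10] require $d\ge D^4$. Here $d=2$, and the system size is arbitrary at fixed $D$. Morgan and Brandão [11] imposed a finite virtual symmetry on random tensors and argued for a topological entanglement entropy through a classical spin model. For particular RVB tensors, $\mathbb Z_2$ order is supported by numerical studies [12, 13], and spin Hamiltonians have been designed to realize RVB states [14].

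Our proof has three parts. We first show that, deep inside a region of side $\log^2\chi$, the random tensor can be replaced by its average, although the same tensor occupies every site. This develops the domain-wall picture of Ref. [15] for identical tensors. We then show by a coupling that the averaged dynamics remembers only a parity. Finally, a finite-size criterion, in the spirit of those for probabilistic cellular automata [16], carries the estimate to all scales.

Section II defines the ensemble and Sec. III states the results. Section IV proves the loss of memory, and Sec. V derives the results from it. Two technical proofs are given in the appendices.

## II. PRELIMINARIES

Distances are in the maximum norm. The letter $C$ denotes absolute constants. The positive constants $K,c,\mu$ may depend on the local dimensions, but never on the system size. All of them may change from line to line.

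### A. Tensor network states

Let $\Lambda=\{1,\dots,L\}^2$ with $L\ge 2$. Each site receives a bond from the left and one from below, and emits a bond to the right and one upward. The bond space is
$$\mathbb B=\mathbb L\otimes\mathbb C^\chi,\qquad \mathbb L=\mathbb C\oplus\mathbb C^2 .$$
We call $\mathbb L$ the *label space* and $\mathbb C^\chi$ the *multiplicity space*. A bond is empty (spin $0$) or occupied (spin $\frac12$), and its parity $Z$ is $+1$ or $-1$ accordingly.

Every site applies the same $SU(2)$-equivariant isometry $V:\mathbb B\otimes\mathbb B\to\mathbb C^2\otimes\mathbb B\otimes\mathbb B$. Bonds entering $\Lambda$ are in a fixed empty state $|0\rangle$. Bonds leaving $\Lambda$ count as part of the site that emits them, as in Ref. [1]. This defines a normalized singlet $|\psi\rangle$.

We name multiplets by the occupations of the horizontal and vertical bond, with a subscript for singlet or triplet:

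| spin $j$ | multiplets $\alpha$ of $\mathbb L\otimes\mathbb L$ | multiplets $\beta$ of $\mathbb C^2\otimes\mathbb L\otimes\mathbb L$ | number $n_j$ of $\beta$ |
|---|---|---|---|
| $0$ | $00,\ 11_s$ | $10,\ 01$ | 2 |
| $1/2$ | $10,\ 01$ | $00,\ 11_s,\ 11_t$ | 3 |
| $1$ | $11_t$ | $10,\ 01$ | 2 |

The output multiplet of spin $\frac32$ is never reached. By Schur's lemma,
$$V=\sum_{j(\alpha)=j(\beta)}G_{\beta\alpha}\otimes W_{\beta\alpha}, \tag{1}$$
where $G_{\beta\alpha}$ is the equivariant partial isometry from $\alpha$ onto $\beta$. For each $j$, the blocks $W_{\beta\alpha}$ form an isometry $W_j$ into $\mathbb C^{n_j\chi^2}$.

**Definition 1.** In the *RVB ensemble*, $W_0$, $W_{1/2}$, and $W_1$ are independent Haar-random isometries.

This is the uniform measure on all equivariant isometries. A rotation by $2\pi$ gives
$$(Z\otimes Z)V=-V(Z\otimes Z). \tag{2}$$

### B. Networks of channels

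We use three channels on pairs of bonds. The first is $\Phi(X)=\operatorname{tr}_{\mathbb C^2}(VXV^\dagger)$.

The second is its average $\bar\Phi=\mathbb E\Phi$. It replaces both multiplicity spaces by $I/\chi$. On the labels it applies
$$\mathcal M(X)=\sum_{j(\alpha)=j(\beta)}\frac1{n_{j(\alpha)}}\,G_{\beta\alpha}XG_{\beta\alpha}^\dagger \tag{3}$$
and then discards the physical spin.

For the third, let $\eta$ be the equal mixture of the maximally mixed empty state and the maximally mixed occupied state, so that $\operatorname{tr}(Z\eta)=0$. Set
$$\Theta=\Theta_0+\Theta_1,\qquad \Theta_s(X)=(-1)^s\operatorname{tr}[(Z^s\otimes Z^s)X]\;Z^s\eta\otimes Z^s\eta .$$
This is the channel of a $\mathbb Z_2$-isometric tensor [17], and it generates the toric code (Sec. V B). By Eq. (2),
$$\Phi^\dagger(Z^s\otimes Z^s)=\Theta^\dagger(Z^s\otimes Z^s)=(-1)^sZ^s\otimes Z^s . \tag{4}$$

Assign a linear map to each site of a rectangle $R\subseteq\Lambda$. The *network* on $R$ is the composition of these maps, with $|0\rangle\langle0|$ on the bonds entering $\Lambda$ and the trace on the bonds leaving $\Lambda$. We use two elementary facts.

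- **(N1)** A rectangle acts as a single gate inside a larger network. Indeed, one can first apply all other sites that are coordinatewise at most its upper right corner, then the rectangle, and then the rest.
- **(N2)** If $\Theta=\Theta_0+\Theta_1$ is expanded on a connected set of sites, only terms with a common index $s$ survive. If one of these sites has a traced output, only $s=0$ survives. Both statements follow from $\operatorname{tr}(Z\eta)=0$.

Let $B(x,r)$ be the set of sites of $\Lambda$ within distance $r$ of $x$.

**Definition 2.** The *influence* $\delta(r)$ is the largest diamond norm of a network on $B(x,r)$ that has $\Phi-\Theta$ at $x$ and either $\Phi$ or $\Theta$ at every other site. The maximum is over $L$, $x$, and the assignment.

By (N1), $\delta$ is nonincreasing, and $\delta\le2$.

### C. Haar averages

For a Haar-random isometry $W$ into $\mathbb C^N$ and $k\le N$, the Weingarten formula is
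$$\mathbb E\prod_{u=1}^kW_{a_ub_u}\overline{W_{a'_ub'_u}}=\sum_{\sigma,\tau\in S_k}\operatorname{Wg}(\sigma^{-1}\tau,N)\prod_u\delta_{a_ua'_{\sigma u}}\delta_{b_ub'_{\tau u}} . \tag{5}$$
Let $|\pi|$ be the least number of transpositions whose product is $\pi$. Theorem 3.2 and Lemma 3.3 of Ref. [18] imply
$$|\operatorname{Wg}(\pi,N)|\le2\cdot4^{|\pi|}N^{-k-|\pi|}\qquad\text{if }12k^{7/2}\le N^2. \tag{6}$$

We also use concentration of measure [19, Theorem 5.17]. If $f$ is a function of independent Haar-random unitaries of dimension at least $N$, and $f$ is $1$-Lipschitz in the Hilbert-Schmidt norm, then $\mathbb E|f-\mathbb Ef|\le C/\sqrt N$.

## III. SUMMARY OF RESULTS

### A. Results with spin-rotation symmetry

There is an absolute constant $\chi_0$ with the following property. **For $\chi\ge\chi_0$, with probability at least $1-\chi^{-1/10}$ in the RVB ensemble, Results 1–3 hold together and for all $L$.**

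**Result 1 (correlations).** Let $A\subseteq\Lambda$ be a rectangle with sides at most $a$, and let $B\subseteq\Lambda$ be any set at distance $r\ge1$ from $A$. The marginals of $|\psi\rangle$ satisfy
$$\|\varrho_{AB}-\varrho_A\otimes\varrho_B\|_1\le Ka\,e^{-r/\xi},\qquad \xi\le C\log\chi .$$
As the distance to the boundary of $\Lambda$ grows, local marginals converge to those of a state $\omega$ on $\mathbb Z^2$. This state is invariant under all translations and spin rotations.

The bound does not depend on $B$, which may surround $A$. By continuity of the conditional entropy [20], the von Neumann mutual information also decays exponentially.

Place a qubit on each of the $2L^2$ emitted bonds. Let $|\mathrm{TC}\rangle$ be the uniform superposition of the configurations with an odd number of ones at every site. Up to single-qubit flips, this is the toric code state on a planar patch.

**Result 2 (topological order).** There is an on-site embedding $J$ of each site into $O(\log\chi)$ qubits such that the following holds. For each $0<\varepsilon<1$, some circuit $U$ with five layers of gates of diameter at most $K\log(L/\varepsilon)$ satisfies
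$$\big\|UJ|\psi\rangle-|\mathrm{TC}\rangle\otimes|0\cdots0\rangle\big\|\le\varepsilon .$$

**Corollary 1.** On the same event and for large $L$, any nearest-neighbor unitary circuit that starts from a product state and prepares $\varrho$ with $\langle\psi|\varrho|\psi\rangle\ge0.99$ has depth at least $cL$. Any number of ancillas per site is allowed.

**Result 3 (spectral gap).** There are self-adjoint $SU(2)$-invariant operators $h^{(r)}$, acting on the spins within distance $r$ of the origin, with $\|h^{(r)}\|\le Ke^{-\mu r}$. Their sum $h$ satisfies $h\ge0$ and $\omega(h)=0$. Its translates $h_x$ satisfy, for every local operator $O$,
$$\sum_{x\in\mathbb Z^2}\omega(O^\dagger h_xO)\ge\tfrac12\left[\omega(O^\dagger O)-|\omega(O)|^2\right]. \tag{7}$$

Thus $\omega$ is a frustration-free ground state of $\sum_xh_x$, with a gap of at least $\frac12$ in its GNS representation. This Hamiltonian involves no ancillas.

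### B. Result without spin-rotation symmetry

**Result 4.** Let $d\ge2$ and $D\ge D_0$, an absolute constant. Repeat one Haar-random isometry $\mathbb C^D\otimes\mathbb C^D\to\mathbb C^d\otimes\mathbb C^D\otimes\mathbb C^D$ over $\Lambda$. With probability at least $1-D^{-1/10}$, Results 1–3 hold with $\chi=D$, with $O(\log dD)$ qubits per site, without the claims about spin rotations, and with a product state in place of $|\mathrm{TC}\rangle$.

### C. Further discussion

Sequential generation takes depth $O(L)$, so Corollary 1 shows that it is optimal for typical members of the RVB ensemble. For this ensemble, the question of Ref. [1] about shallower circuits has a negative answer. Normal matrix product states, by contrast, need only logarithmic depth [21].

Equation (2) alone does not imply topological order, because it also holds for tensors that generate valence bond crystals. The results show that such tensors have vanishing measure as $\chi\to\infty$.

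The constants $\chi_0$ and $D_0$ given by the proof are very large, and we do not claim that the bound on $\xi$ is sharp. The circuit $U$ need not respect the symmetries. We make no claim about point-group symmetry.

## IV. LOSS OF MEMORY ON THE BONDS

This section shows that $\delta(r)$ typically decays exponentially.

### A. Replacing a tensor by its average

Let $\mathcal E$ be the channel on one bond that replaces the multiplicity space by $I/\chi$ and leaves the label untouched.

A *cluster* is a finite set $S\subset\mathbb Z^2$ with $|S|\ge2$. Each of its sites carries $\Phi$, and each of its $4|S|$ legs is of one of three kinds.

- *Open* legs are joined in pairs to bonds that carry $\mathrm{id}-\mathcal E$. The open bonds must connect $S$.
- On a *closed* leg, the multiplicity space is traced out (output) or fed with $I/\chi$ (input). The label is contracted with a specified matrix unit on $\mathbb L$.
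- A *pinned* leg is contracted with a specified matrix unit on $\mathbb B$, in a product basis.

Contracting everything gives a number $\zeta$, the *amplitude* of the cluster. Appendix A proves our main estimate.

**Lemma 1.** There is an absolute constant $\gamma<1$ such that, for large $\chi$, every cluster with $2|S|\le\chi^{1/20}$, $\ell$ closed legs, and $p$ pinned legs satisfies
$$\mathbb E|\zeta|^2\le C^{\ell+p}\,\gamma^{2|S|}\,\chi^{-\ell/2}.$$

The perimeter of a cluster is therefore suppressed by powers of $\chi$, while its area is suppressed only at a constant rate. We use the area factor to pay for the few legs at which we stop exploring.

**Proposition 1.** Let $\chi$ be large and $b=\lceil\log^2\chi\rceil$. There is a random variable $Y$ with $\mathbb EY\le\chi^{-1/5}$ such that the following holds for all $L$ and $x$. Every network on $B(x,b)$ with $\Phi-\bar\Phi$ at $x$, and with $\Phi$, $\bar\Phi$, or $\Theta$ at each other site, has diamond norm at most $Y$.

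*Proof.* **Step 1.** We expand the network that has $\Phi$ at $x$. Start from $S=\{x\}$. In each round, write $\mathrm{id}=\mathcal E+(\mathrm{id}-\mathcal E)$ on every bond inside $\Lambda$ that touches $S$ and has not yet been expanded. In each resulting term, add the endpoints of the open bonds to $S$. Stop expanding a term when the sites added in the last round make up at most a fraction
$$\theta=\frac{\log(1/\gamma)}{12\log\chi}$$
of $S$.

A term that survives $b-1$ rounds would have $|S|\ge e^{\theta(b-1)}$. For large $\chi$ this exceeds $(2b+1)^2$, so every term stops inside the box.

In a stopped term, call the legs on $\mathcal E$-bonds and the legs leaving $\Lambda$ closed, and let $\ell$ be their number. The legs entering $\Lambda$ are pinned to $|0\rangle\langle0|$. The remaining non-open legs are unexpanded. They belong to sites added in the last round, so their number $q$ satisfies $q\le4\theta|S|$. Hence
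$$\gamma^{|S|}\le\chi^{-3q}. \tag{8}$$
There are equally many non-open inputs and non-open outputs. It follows that $\ell+q\ge1$ and that at most $\ell+q$ legs enter from outside $\Lambda$.

**Step 2.** We separate $S$ from the rest. Expand in matrix units the label on each closed leg and the whole bond on each unexpanded leg. This gives at most $9^\ell(9\chi^2)^q$ summands. Each is a number $\zeta$, obtained from $S$, times the network of the remaining channels. That network is fed operators of trace norm one and is contracted with functionals of norm one. Its diamond norm is therefore at most one.

If $|S|\ge2$, every site of $S$ touches an open bond. The term vanishes if any of them carries $\bar\Phi$ or $\Theta$, because these channels absorb $\mathcal E$ on every leg. Otherwise $\zeta$ is a cluster amplitude.

There is one term with $S=\{x\}$. Replacing each of its numbers $\zeta$ by $\mathbb E\zeta$ gives exactly the network with $\bar\Phi$ at $x$. These numbers have the form $\operatorname{tr}(OVXV^\dagger)$ with $\|O\|\le1$ and $\|X\|_1\le1$. They are $2$-Lipschitz, so $\mathbb E|\zeta-\mathbb E\zeta|\le C/\chi$.

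**Step 3.** Let $Y$ be the sum of $|\zeta-\mathbb E\zeta|$ over the boundedly many single-site cases, plus the sum of $|\zeta|$ over all clusters that can arise, taken relative to $x$. Then $Y$ bounds all the networks in the statement.

The positions of the non-open legs determine $S$, because $S$ is the open component of $x$. For given $\ell$ and $q$, there are thus at most $b^{C(\ell+q)}$ choices of $S$ and of the kinds of its legs. Lemma 1 and Eq. (8) give
$$\mathbb EY\le\frac C\chi+\sum_{\ell+q\ge1}b^{C(\ell+q)}\,\chi^{2q}\,\chi^{-3q}\,\chi^{-\ell/4}\le\chi^{-1/5}.\qquad\blacksquare$$

### B. The averaged dynamics

Without symmetry, $\bar\Phi$ would erase its input. Here it transmits both occupation and spin, and we must show that this information dies out. Appendix B proves the following.

**Proposition 2.** Every network on $B(x,r)$ with $\bar\Phi-\Theta$ at $x$, and with $\bar\Phi$ or $\Theta$ at each other site, has diamond norm at most $C(3/4)^r$.

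### C. From one scale to all scales

**Proposition 3.** Let $a\ge1$ and $\lambda=(4a+3)\delta(a)$. Then $\delta(r)\le2\lambda^n$ whenever $r\ge a+n(2a+1)$.

*Proof.* Put $m=2a+1$ and $\Delta=\Phi-\Theta$. For a site $y$, let $F_y$ be the part of $y+\{0,\dots,m-1\}^2$ in $\Lambda$. The *hook* of $y$ is the part of $y+\{0,\dots,m\}^2$ in $\Lambda\setminus F_y$. It is connected and has at most $4a+3$ sites.

**Step 1.** Suppose that $y$ carries $\Delta$, its hook carries $\Theta$, and the other sites of $F_y$ carry $\Phi$ or $\Theta$. We show that the network vanishes.

By (N2), the hook has a common index $s$. If $F_y$ has a bond leaving $\Lambda$, then the hook is empty or also has such a bond, and $s=0$. In all cases, every output of $F_y$ is contracted with the same $Z^s$. Applying Eq. (4) backward through $F_y\setminus\{y\}$ puts $Z^s\otimes Z^s$ on the outputs of $y$. This operator is annihilated by $\Delta^\dagger$.

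**Step 2.** Start with $\Delta$ at $y_0=x$. Change each $\Phi$ on the hook of $y_0$ into $\Theta$, one site at a time. The final network vanishes by Step 1. The original network is therefore a sum of at most $4a+3$ networks, each with a second $\Delta$ at some site $y_1$ of the hook.

Repeat this at $y_1$, and so on. After $n$ rounds there are at most $(4a+3)^n$ networks. Each has $\Delta$ at sites $y_0\le y_1\le\dots\le y_n$, ordered coordinatewise, with consecutive distances $m$.

The boxes $B(y_i,a)$ lie in $B(x,r)$. No site of a later box is coordinatewise at most the upper right corner of an earlier one. As in (N1), the boxes can be applied one after another as single gates. Each network thus has diamond norm at most $\delta(a)^{n+1}$. $\blacksquare$

We now combine the three propositions. By Markov's inequality, $Y\le\chi^{-1/10}$ with probability at least $1-\chi^{-1/10}$. **We work on this event from now on.**

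Take the two networks of channels whose difference defines $\delta(2b)$. In both, replace each $\Phi$ in $B(x,b)$ by $\bar\Phi$ using Proposition 1, and then apply Proposition 2. This gives
$$\delta(2b)\le2(2b+1)^2\chi^{-1/10}+C(3/4)^b .$$
For large $\chi$, Proposition 3 applies with $a=2b$ and $\lambda\le\chi^{-1/20}$. Hence
$$\delta(r)\le K\exp\!\left(-\frac{r}{C\log\chi}\right). \tag{9}$$

## V. CORRELATIONS AND TOPOLOGICAL ORDER

### A. Decay of correlations

*Proof of Result 1.* We may assume $r\ge2$. Let $r'=\lfloor r/2\rfloor-1$. Let $F$ be the set of sites within distance $r'$ of $A$, and call the sites at distance $r'+1$ the *ring*.

Replace $\Phi$ by $\Theta$ on the ring, one site at a time. The box of radius $r'$ around a ring site misses $A$ and $B$, so its physical legs are traced out. The marginal $\varrho_{AB}$ therefore changes by at most $\varepsilon=4(a+r)\delta(r')$ in trace norm.

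Let $\tau_A$ be the state generated on $A$ when the ring feeds $\eta$ into $F$ and the outputs of $F$ into the ring are discarded. We claim that the modified marginal has the form $\tau_A\otimes\varrho'_B$.

If $F$ reaches the top or right edge of $\Lambda$, every component of the ring has a traced output. Then only $s=0$ survives in (N2), and the claim is immediate. Otherwise the ring is connected, and there is one more term, with $s=1$. In that term the ring feeds $Z\eta$ into $F$ and contracts all outputs of $F$ with $Z$. Move these operators to the inputs using Eq. (2). Since $Z|0\rangle=|0\rangle$, the region $F$ contributes $\pm\tau_A$. This proves the claim.

It follows that $\|\varrho_{AB}-\varrho_A\otimes\varrho_B\|_1\le3\varepsilon$, and Eq. (9) gives the stated bound.

If the whole ring fits inside $\Lambda$, then $\tau_A$ depends neither on $L$ nor on the position of $A$. The marginals $\varrho_A$ thus converge to a translation-invariant limit. They are rotation invariant because $|\psi\rangle$ is a singlet. $\blacksquare$

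### B. Conversion to the toric code

*Proof of Result 2.* **Step 1.** We dilate $\Theta$. Let $|\phi_0\rangle$ and $|\phi_1\rangle$ be maximally entangled states of two copies of the empty and the occupied subspace. Then $|\phi\rangle=(|\phi_0\rangle+|\phi_1\rangle)/\sqrt2$ purifies $\eta$.

The isometry $V_\Theta$ stores its two inputs, creates two copies of $|\phi\rangle$, stores one half of each, and emits the other halves. It then applies $\sqrt2$ times the projector onto odd total parity of the four stored registers. Tracing out these registers gives $\Theta$.

Give each site its spin, four qubit registers that each contain $\mathbb B$, and a flag qubit. Embed the bonds leaving $\Lambda$ into qubit registers as well. We let $V$ set the flag to $0$ and $V_\Theta$ set it to $1$, with unused registers in $|0\rangle$. This defines $J$.

With $V_\Theta$ everywhere, the state is the uniform superposition of $\bigotimes_e|\phi_{z_e}\rangle$ over the configurations $z$ that are odd at every site. One layer of gates $|\phi_z\rangle\mapsto|z\rangle|0\cdots0\rangle$, one for each bond, turns it into $|\mathrm{TC}\rangle\otimes|0\cdots0\rangle$.

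**Step 2.** We exchange one tensor by a local unitary, following Ref. [22]. Let $T$ and $T'$ be the isometries of $B(x,r)$ with $V$ and with $V_\Theta$ at $x$, and with a common assignment of $V$ and $V_\Theta$ elsewhere. Let $M$ range over contractions on the sites of the box.

For an input state $\rho$, Uhlmann's theorem identifies $\max_M\operatorname{Re}\operatorname{tr}(\rho\,T'^\dagger MT)$ with the root fidelity of the two channel outputs, including a purifying reference. This is at least $1-\delta(r)/2$. By the minimax theorem, a single $M$ achieves this bound for all $\rho$.

Only the block of $M$ that takes the flag at $x$ from $0$ to $1$ matters. A contraction can be completed to a unitary on twice the dimension, so this block extends to a unitary $u$ on the box. Then
$$\|uT-T'\|\le\sqrt{\delta(r)} . \tag{10}$$

**Step 3.** Tile $\Lambda$ by squares of side $2r$ and color them periodically with four colors. Exchange the tensors one at a time, color by color. The unitaries belonging to one square combine into a gate on its $r$-neighborhood, and gates of one color have disjoint supports. Together with Step 1 this gives five layers.

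The total error is at most $L^2\sqrt{\delta(r)}$. By Eq. (9), this is at most $\varepsilon$ for some $r\le K\log(L/\varepsilon)$. $\blacksquare$

*Proof of Corollary 1.* We use the string argument of Ref. [23]. Append the circuit of Result 2 with $\varepsilon=0.05$ to the given one. This yields a circuit $U'$ whose output $|\varphi\rangle=U'|0\rangle$ is within some $\epsilon<1/6$ of $|\mathrm{TC}\rangle$ times an ancilla state. Suppose that its light cones have radius at most $L/100$.

Let $S_1$ and $S_2$ be the strings of bit flips along the two L-shaped paths between sites near $(L/4,L/4)$ and $(3L/4,3L/4)$. They act identically on $|\mathrm{TC}\rangle$. Let $\Gamma$ be the product of the signed parity checks in a square of radius $L/8$ around the first endpoint. It fixes $|\mathrm{TC}\rangle$, is supported on the boundary of that square, and anticommutes with $S_1$.

The vectors $|v_i\rangle=U'^\dagger S_i|\varphi\rangle$ are $2\epsilon$-close, and $|v_i\rangle$ equals $|0\rangle$ outside the light cone of path $i$. Project $|v_1\rangle$ onto $|0\rangle$ outside the light cone of path $2$. The result $|v\rangle$ is $2\epsilon$-close to $|v_1\rangle$ and equals $|0\rangle$ except near the two endpoints.

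The operator $\Gamma'=U'^\dagger\Gamma U'$ is supported away from the endpoints. Hence
$$\langle v|\Gamma'|v\rangle=\|v\|^2\langle\varphi|\Gamma|\varphi\rangle\ge0,\qquad\langle v_1|\Gamma'|v_1\rangle=-\langle\varphi|\Gamma|\varphi\rangle\le-1+2\epsilon .$$
These numbers differ by at most $4\epsilon$, which contradicts $\epsilon<1/6$. The light cones are therefore wider than $L/100$, and the appended circuit accounts for only $K\log L$ of that. $\blacksquare$

### C. Parent Hamiltonian

We use the stability theorem of Bravyi, Hastings, and Michalakis [24, Theorem 1 and Lemma 2.1] in the following form. Let $H_0=\sum_g\Pi_g$ be a stabilizer Hamiltonian on a torus with a unique ground state, where $\Pi_g$ projects onto the violation of a generator supported in a $2\times2$ square. Suppose that every stabilizer supported in a square, of side up to a fixed fraction of the torus, is a product of generators in the $1$-neighborhood of that square. Add a perturbation whose term on each square of side $R$ has norm at most $J_0e^{-\mu R}$. If $J_0=J_0(\mu)>0$ is small and the torus is large, the perturbed Hamiltonian has a unique ground state and a gap of at least $\frac12$.

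Our generators are the parity check at each site, the plaquette flip to its upper right, and single-qubit checks on the unused qubits. We store each bond qubit at the site that emits it, and we pad $\Lambda$ with trivial sites to a torus of side $10L$.

To check the hypothesis, take a stabilizer supported in a square $A$. A site outside $A$ lies on a row or column that misses $A$. Following that line to the top or right edge shows that the parity check of the site does not occur in the stabilizer. Following it to the opposite edge shows the same for its plaquette.

*Proof of Result 3.* Let $U$ be the circuit of Sec. V B for a large $r$ that does not depend on $L$. Its light cones have radius at most $20r$. Put $|\psi'\rangle=UJ|\psi\rangle$. In Steps 1 and 2, the constants $K$ and $c$ do not depend on $r$.

**Step 1.** Let $g$ be a generator at the site $x$. Only the gates in the backward light cone of $B(x,2)$ affect $\|\Pi_g\psi'\|$. They exchange $O(r^2)$ tensors, including all those in $B(x,2)$. Each exchange meets the same assignment in its box as it does in the full circuit. The projector $\Pi_g$ annihilates the ideal outcome, because its constraint involves only tensors in $B(x,2)$. By Eq. (10),
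$$\|\Pi_g\psi'\|\le Cr^2\sqrt{\delta(r)}\le Ke^{-cr}.$$

**Step 2.** For $R\ge80r$, we construct an operator $0\le Q_R\le I$ on $B(x,2R)$ such that, for all $O$ on $B(x,R)$,
$$\|(I-Q_R)\psi'\|\le Ke^{-cR},\qquad\|OQ_R\|\le\|O\psi'\| . \tag{11}$$

By Result 1 and the light-cone bound, the joint marginal of $\psi'$ on $B(x,R)$ and on the complement of $B(x,2R)$ is $Ke^{-cR}$-close to the product of the two marginals. As in Ref. [25], Uhlmann's theorem gives an isometry $E$ on the annulus between them with $\|E\psi'-\varphi_{\rm in}\otimes\varphi_{\rm out}\|\le Ke^{-cR}$. Here $\varphi_{\rm in}$ purifies the inner marginal. The operator $Q_R=E^\dagger(|\varphi_{\rm in}\rangle\langle\varphi_{\rm in}|\otimes I)E$ satisfies Eq. (11).

**Step 3.** We correct $\Pi_g$ so that it annihilates $\psi'$ exactly. Put
$$R_n=2^n\cdot80r,\qquad A_0=\Pi_g,\qquad A_{n+1}=A_n(I-Q_{R_n}).$$
Once $R_n\ge L$, take $Q_{R_n}=|\psi'\rangle\langle\psi'|$ and stop.

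Each $A_n$ is a contraction on $B(x,R_n)$. Step 1 and Eq. (11) give
$$\|A_{n+1}-A_n\|\le\|A_n\psi'\|\le Ke^{-cR_n}.$$
The last operator $A$ of the sequence defines $h'_g=A^\dagger A\ge0$. It satisfies $h'_g\psi'=0$ and
$$h'_g=\Pi_g+\sum_n\left(A_{n+1}^\dagger A_{n+1}-A_n^\dagger A_n\right).$$

The $n$th correction lives on a square of side at most $5R_n$ and has norm at most $2Ke^{-cR_n}$. For a sufficiently large fixed $r$, the stability theorem therefore applies to $\sum_gh'_g$ with $\mu=c/10$. This operator is nonnegative and annihilates $\psi'$, so $\psi'$ is its ground state.

Let $h_x^{L}$ be the sum of $J^\dagger U^\dagger h'_gUJ$ over the generators at $x$. These operators act on the original sites, are nonnegative, annihilate $\psi$, and have exponential tails uniformly in $L$. For large $L$,
$$\sum_xh_x^{L}\ge\tfrac12\left(I-|\psi\rangle\langle\psi|\right).$$

**Step 4.** Center $\Lambda$ at the origin and let $L\to\infty$ along a subsequence on which every local piece of every $h_x^L$ converges. We have $\langle\psi|O^\dagger h^L_xO|\psi\rangle=\langle\psi|O^\dagger[h^L_x,O]|\psi\rangle$, which decays exponentially in the distance from $x$ to $O$. By dominated convergence, the limiting family satisfies Eq. (7).

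Consider all families of local pieces that obey the same tail bound, positivity, $\omega(h_x)=0$, and Eq. (7). They form a convex set that is compact under termwise convergence. It is invariant under translations and spin rotations, because $\omega$ is. Average over translations in growing squares, take a limit point, and then average over $SU(2)$. $\blacksquare$

### D. Removing the spin symmetry

*Proof of Result 4.* Take $\mathbb L=\mathbb C$ and $\chi=D$. Let $\Theta=\bar\Phi$ be the completely depolarizing channel, so that only $s=0$ occurs. Proposition 2 is then trivial, and Lemma 1 holds by the last paragraph of Appendix A.

In $V_\Theta$, let $|\phi\rangle$ be maximally entangled and omit the parity projector and its factor $\sqrt2$. The target state is then a product over bonds, and $H_0$ consists of single-qubit checks. All other steps are unchanged. $\blacksquare$

## VI. CONCLUSION

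We have identified the typical phase of two translation-invariant ensembles of sequentially generated states at large bond dimension. Both have exponentially decaying correlations. The ensemble without on-site symmetry is typically trivial, while the spin-$\frac12$ RVB ensemble is typically a $\mathbb Z_2$ spin liquid. The criterion $\lambda<1$ of Proposition 3 involves finitely many networks, so the spin liquid also persists under small changes of the equivariant isometry.

It remains open whether $\omega$ has a gapped parent Hamiltonian of strictly finite range, and what happens at small $\chi$. Other spins and bond representations lead to other averaged channels, whose mixing would have to be analyzed anew.

## APPENDIX A: PROOF OF LEMMA 1

**Step 1.** We expand the second moment. The conjugate $\bar\zeta$ is the amplitude of the same cluster with adjoint matrix units. Thus $|\zeta|^2$ is a network on the disjoint union $\mathcal U$ of two copies of $S$. It has $k=2|S|$ sites, $2\ell$ closed legs, and $2p$ pinned legs.

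Each site has a ket tensor $V$ and a bra tensor $\bar V$. Insert Eq. (1) and apply Eq. (5) to each $W_j$. The result is a sum over permutations $\sigma,\tau$ of $\mathcal U$. The output indices of $W$ in ket $u$, including $\beta$, are matched with those in bra $\sigma u$. The input indices, including $\alpha$, are matched with those in bra $\tau u$. The weight is $\prod_j\operatorname{Wg}(\pi_j,n_j\chi^2)$, where $\pi_j$ is the restriction of $\pi=\sigma^{-1}\tau$ to the kets of spin $j$. The matching forces $\pi$ to preserve these sets.

With $t=|\pi|$, write
$$\mathbb E|\zeta|^2=\sum_{\sigma,\tau}\mathsf M(\sigma,\tau)\,\mathsf L(\sigma,\tau).$$
Here $\mathsf M$ is $\chi^{-2k-2t}$ times the contraction of the multiplicity indices. The factor $\mathsf L$ is the contraction of the labels and physical spins, summed over multiplets with weight $\chi^{2k+2t}\prod_j\operatorname{Wg}(\pi_j,n_j\chi^2)$.

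We use three terms to describe a pair $(\sigma,\tau)$.

- A site $u$ is *plain* if $\sigma u=\tau u$. At most $2t$ sites are not plain.
- An open bond $u\to v$ is *regular* if $\sigma u\to\tau v$ is an open bond with the same direction. Let $i$ be the number of irregular open bonds.
- A bond is *kept* if it is regular and both its endpoints are plain. At most $i+8t$ open bonds are not kept.

**Step 2.** We bound $\mathsf M$. Consider an open bond $u\to v$. If $\sigma u=u$, then $u$ emits the identity on the multiplicity space. If $\tau v=v$, then $v$ takes the trace. In both cases $\mathrm{id}-\mathcal E$ gives $\mathsf M=0$. We discard such pairs. Every site touches an open bond, so in the remaining pairs no site is fixed by both $\sigma$ and $\tau$.

Expand $\mathrm{id}-\mathcal E$ on the open bonds, and let $F$ be the set on which $\mathcal E$ is chosen. An open bond outside $F$ carries two wires, ket to ket and bra to bra. Each closed leg, and each end of a bond in $F$, carries one wire from its ket index to its bra index. There are $4k-2p$ wires in total. Together with the matchings they form loops, each worth $\chi$, and paths ending at pinned indices, each worth $0$ or $1$.

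A loop with a single wire needs an output leg of a site fixed by $\sigma$, or an input leg of a site fixed by $\tau$. By the first paragraph, that leg is closed and that site is not plain. Each site has at most two such loops. Their number $s$ therefore satisfies $s\le2\ell$ and $s\le4t$, so
$$s\le\ell+2t .$$

The ket wire of an irregular bond outside $F$ cannot lie in a loop with two wires. The second wire would have to join a bra output of $\sigma u$ to a bra input of $\tau v$, which would make the bond regular.

Assign to each wire in a loop the inverse of the number of wires in that loop. This shows that the number of loops is at most
$$\frac{4k-2p}2+\frac s2-\frac{i-|F|}6 .$$

Each bond of $F$ and each closed input contributes a factor $1/\chi$. Non-open inputs and outputs are equally numerous, so $\mathcal U$ has at least $\ell-p$ closed inputs. The exponent of $\chi$ in this term of $\mathsf M$ is thus at most
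$$-2t-\ell+\frac s2-\frac i6-\frac{5|F|}6\le-t-\frac\ell2-\frac i6-\frac{5|F|}6 .$$
The sum over $F$ contributes at most $(1+\chi^{-5/6})^{2k}\le2$. Hence
$$|\mathsf M|\le2\chi^{-\ell/2-t-i/6}. \tag{A1}$$

**Step 3.** We count the pairs with given $t$ and $i$. There are at most $k^{2t}$ choices of $\pi$ and $(2k)^i$ choices of irregular bonds. These choices determine the kept bonds.

The graph of kept bonds has at most $2+i+8t$ components. On each component, $\sigma$ is a translation into one of the two copies, so it is determined by one value. The number of pairs is therefore at most
$$k^2\,(2k^2)^i\,k^{10t}. \tag{A2}$$

**Step 4.** We express $\mathsf L$ through the channel $\mathcal M$ of Eq. (3). Group ket $u$ with bra $\sigma u$, and fix the multiplets at the non-plain sites. Cut the ket label wires of the open bonds that are not kept. Also cut the bra label wires of the open bonds that are not images of kept bonds. Fix a basis vector on each cut wire. These choices give at most $C^{t+i}$ summands.

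In each summand, a plain site acts as $X\mapsto G_{\beta\alpha}XG_{\beta\alpha}^\dagger$, summed over multiplets. The kept bonds join these maps into an acyclic network, and all other legs carry matrix units. A non-plain site is isolated and contributes an operator of trace norm at most one on its physical spin.

By Eq. (6), the weight equals
$$f(\nu_0,\nu_{1/2},\nu_1)\prod_{u\text{ plain}}\frac1{n_{j(u)}},\qquad |f|\le8\cdot4^t,$$
where $\nu_j$ counts the plain sites of spin $j$. Extend $f$ by zero to $\{0,\dots,k\}^3$. Its discrete Fourier expansion has $(k+1)^3$ terms $e^{\mathrm i\sum_j\vartheta_j\nu_j}$, each with a coefficient of modulus at most $\max|f|$.

In one such term, every plain site acts as $X\mapsto\mathcal M(R_\vartheta X)$, where the unitary $R_\vartheta$ equals $e^{\mathrm i\vartheta_j}$ on total spin $j$. This map has diamond norm one. The network therefore produces an operator $\rho$ on the $k$ physical spins with $\|\rho\|_1\le1$.

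The physical index of ket $u$ is contracted with that of bra $u$. After our regrouping, this contraction is $\operatorname{tr}(P\rho)$, where $P$ permutes the spins according to $\sigma$. Hence
$$|\mathsf L|\le C^{1+t+i}\,k^3\,\max|\operatorname{tr}(P\rho)|, \tag{A3}$$
with the maximum taken over the summands.

**Step 5.** We show that $\operatorname{tr}(P\rho)$ is exponentially small in $k$. The reason is that $\rho$ contains many plaquettes on which two dimer coverings are mixed.

Let $\mathcal M_\rightarrow$ be the channel with one Kraus operator $G_{\beta\alpha}$ for each $\alpha$, where $\beta=00$ for $j=\frac12$ and $\beta=10$ otherwise. Its upward output is always empty. Define $\mathcal M_\uparrow$ in the same way with $01$ in place of $10$. Its rightward output is always empty. Comparing coefficients with Eq. (3) gives
$$\mathcal M=\tfrac16\mathcal M_\rightarrow+\tfrac16\mathcal M_\uparrow+\tfrac23\mathcal M_*$$
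for a channel $\mathcal M_*$. We may thus give the plain sites independent random types $\rightarrow$, $\uparrow$, $*$.

Tile both copies of the plane by $3\times3$ blocks. Call a block *intact* if it lies in $\mathcal U$ and all its internal bonds are kept. At least $k/9$ blocks meet $\mathcal U$. Any such block that is not intact contains a leg that is not on a kept bond. There are at most $2(\ell+p+i+8t)$ such legs.

Let $Q$ be the upper right $2\times2$ plaquette of an intact block. On $Q$, the permutation $\sigma$ is a translation without fixed points, so $\sigma Q\ne Q$. At most eight other plaquettes meet $\sigma Q\cup\sigma^{-1}Q$. We can therefore select
$$N\ge\frac19\left[\frac k9-2(\ell+p+i+8t)\right]$$
plaquettes such that $\sigma Q\cap Q'=\emptyset$ for any two distinct selected plaquettes.

Call a selected plaquette *isolated* if its two left neighbors have type $\uparrow$, its two lower neighbors have type $\rightarrow$, and its own four sites are all $\rightarrow$ or all $\uparrow$. These events are independent, and each has probability $2\cdot6^{-8}$.

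All bonds entering or leaving an isolated plaquette are empty. Its spins form two horizontal singlets $|{=}\rangle$ or two vertical singlets $|{\parallel}\rangle$. Both cases carry the same phase $e^{2\mathrm i(\vartheta_0+\vartheta_{1/2})}$. Condition on the set of isolated plaquettes and on all types outside them. Averaging over their orientations gives
$$\Big(\bigotimes_{Q\text{ isolated}}\Omega_Q\Big)\otimes\rho',\qquad\Omega=\tfrac12\big(|{=}\rangle\langle{=}|+|{\parallel}\rangle\langle{\parallel}|\big),\qquad\|\rho'\|_1\le1 .$$

We claim that $\|\operatorname{tr}_Q(P\,\Omega_Q)\|\le\kappa$ for an absolute constant $\kappa<1$. Only the at most eight wires of $P$ that touch $Q$ matter. There are thus finitely many cases, and it suffices to exclude norm one.

Norm one would give unit vectors $w,w'$ with
$$P(|{=}\rangle\otimes w)=|{=}\rangle\otimes w',\qquad P(|{\parallel}\rangle\otimes w)=|{\parallel}\rangle\otimes w' .$$
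Let $Q_0\ne\emptyset$ be the set of positions in $Q$ that $P$ fills from outside $Q$. On the left-hand sides, $Q_0$ is uncorrelated with $Q\setminus Q_0$, and its state depends only on $w$. So $Q_0$ splits neither a horizontal nor a vertical singlet, which forces $Q_0=Q$. Then $|{=}\rangle$ and $|{\parallel}\rangle$ would be the same state. This is false, and the claim follows.

Different selected plaquettes touch disjoint sets of wires of $P$, so their factors $\kappa$ multiply. Averaging over the types gives
$$|\operatorname{tr}(P\rho)|\le\left[1-2\cdot6^{-8}(1-\kappa)\right]^N\le C^{\ell+p+i+t}\,\gamma_0^{\,k} \tag{A4}$$
for an absolute constant $\gamma_0<1$.

**Step 6.** Equations (A1)–(A4) yield
$$\mathbb E|\zeta|^2\le C^{\ell+p}\,k^5\gamma_0^k\,\chi^{-\ell/2}\sum_{t,i\ge0}\left(\frac{Ck^{10}}\chi\right)^t\left(\frac{Ck^2}{\chi^{1/6}}\right)^i .$$
For $k\le\chi^{1/20}$ and large $\chi$, the double sum is at most $2$. Fix $\gamma\in(\gamma_0,1)$, so that $k^5\gamma_0^k\le C\gamma^k$. Since $\ell+p\ge1$, constant factors can be absorbed into $C^{\ell+p}$. $\blacksquare$

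For the ensemble of Result 4, Steps 4 and 5 are replaced by a direct computation. There are no labels, so $\mathsf L=\chi^{2k+2t}\operatorname{Wg}(\pi,d\chi^2)\,d^{\#(\sigma)}$, where $\#(\sigma)$ counts cycles. By Step 2, $\sigma$ has at most $2t$ fixed points, so $\#(\sigma)\le k/2+t$. Equation (6) gives $|\mathsf L|\le2\cdot4^t\,2^{-k/2}$ for every $d\ge2$, and Step 6 applies.

## APPENDIX B: PROOF OF PROPOSITION 2

**Step 1.** We describe the two channels by random moves. The multiplicity spaces play no role. Both channels can be implemented by first measuring the input occupations. By Eq. (3), $\bar\Phi$ then acts as follows.

- On input $00$, it puts a maximally mixed spin on a uniformly chosen output.
- On input $11$, it discards a uniformly chosen spin and sends the other to a uniformly chosen output. Here we use that dephasing between singlet and triplet is the equal mixture of the identity and the swap.
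- On input $10$ or $01$, it makes one of three equally likely moves. It discards the spin and emits nothing, or discards the spin and emits a singlet, or applies a fixed channel from one spin to two.

The channel $\Theta$ discards all spins. It chooses uniformly between the two output occupations allowed by parity, and fills them with maximally mixed spins.

For fixed input occupations, a network is thus a mixture over classical histories of channels on the spins. The law of the history does not depend on the spins. At every site, the probability that the upward output is occupied is $\frac12$ or $\frac23$, and parity then determines the rightward output.

**Step 2.** We couple the histories of the networks with $\bar\Phi$ and with $\Theta$ at $x$, for the same input occupations. They agree outside the cone $y\ge x$. Inside it, we proceed through the layers $\|y-x\|_1=n$.

We maintain bits $g(y)$, equal to zero outside the cone, with the following property modulo $2$. The two histories differ by $g(y)+g(y-e_1)$ on the upward output of $y$, and by $g(y)+g(y-e_2)$ on its rightward output.

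If this holds at earlier sites, the total input parities at $y$ differ by $g(y-e_1)+g(y-e_2)$. Define $g(y)$ by the rule for the upward output. The rule for the rightward output then follows from parity.

Let $y\ne x$. If $g(y-e_1)=g(y-e_2)=0$, the output occupations have the same law in both histories. We choose them equal, so $g(y)=0$. Otherwise, $g(y)=0$ requires two bits with means in $[\frac13,\frac23]$ to agree. An optimal coupling fails with probability at most $\frac13$. Hence
$$\Pr[g(y)=1]\le\tfrac13\Pr[g(y-e_1)=1]+\tfrac13\Pr[g(y-e_2)=1].$$
The expected number of sites with $g=1$ in layer $n$ is therefore at most $(2/3)^n$.

Call a site *discordant* if it is $x$ or if the histories differ in the occupation of one of its four bonds. A discordant site $y\ne x$ has $g=1$ at one of $y$, $y-e_1$, $y-e_2$, $y-e_1-e_2$. Layer $n$ thus contains at most $C(2/3)^n$ discordant sites on average. At all other sites, we use the same move in both histories.

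**Step 3.** We follow the spins. Mark both outputs of every discordant site. At any other site, mark an output if the move passes spin to it from a marked input.

By induction over the sites, the unmarked bonds have the same occupations in both histories, and the same joint state with any reference system. Indeed, at each site the unmarked outputs arise from the unmarked inputs by the same channel in both histories.

At a site that is not discordant, a marked input can only mark the outputs that receive its spin in the first history. Given the past, their expected number is $2\cdot\frac13$ for a lone spin under $\bar\Phi$, $\frac12$ for one of two spins under $\bar\Phi$, and $0$ otherwise. The expected number $M_n$ of marked outputs of layer $n$ therefore satisfies
$$M_n\le\tfrac23M_{n-1}+C(2/3)^n,\qquad\text{so}\qquad M_n\le C(n+1)(2/3)^n .$$

Within the cone, the outputs of the network on $B(x,r)$ come from layers $n\ge r$. If none of them is marked, the two histories implement the same channel. The diamond distance is thus at most $2\sum_{n\ge r}M_n\le C(3/4)^r$, uniformly in the input occupations. $\blacksquare$
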